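# Dynamic Polyhedral Logic with Two Maps: Characteristic Formulas for Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic polyhedral logic with two PL homeomorphisms in place of one, and ask how much of a polyhedron its valid formulas determine. For every closed connected PL manifold $M$ of dimension $n\ge2$ we construct a formula $\chi_M$. If $n\ne4$, it is satisfiable on a connected polyhedron of dimension at most $n$ exactly when that polyhedron is PL homeomorphic to a finite cover of $M$. If $n=4$, a connected summand $\Sigma$ with $\Sigma\#\Sigma\cong\Sigma$ may also occur. The main result, for all $n\geq2$, is that if a connected polyhedron has the same logic as $M$, then each is PL homeomorphic to a finite cover of the other. Hence the logic determines $M$ among connected polyhedra whenever $M$ has finite fundamental group or nonzero Euler characteristic. In particular, it distinguishes exotic closed simply connected $4$-manifolds. We also show that covers cannot be removed from the conclusion, and that no formula with only one map does the work of $\chi_M$ for a sphere.

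## 1 Introduction

One test of a modal language for space is whether different spaces validate different formulas. Classical topological semantics does poorly by this test: McKinsey and Tarski [19] showed that every Euclidean space of positive dimension has the logic $\mathsf{S4}$. Polyhedral semantics, in which variables denote only piecewise-linear (PL) regions, does better. It detects dimension [6] and much local structure [1], and Gabelaia and Tognetti [13] have recently characterised the classes of polyhedra that it defines. But truth in the basic language is local, so that language cannot tell apart two closed manifolds of the same dimension.

Two non-local ingredients are available. One is the reachability operator $\gamma$, which speaks about paths [3, 5]. The other is the next-time operator of dynamic topological logic [2, 18]. Following a reachability-free precursor by Kopnev [17], Bezhanishvili, Bussi, Ciancia, Fernández-Duque and Gabelaia [4] combined the two and axiomatised the formulas valid on all polyhedra with a PL homeomorphism. Their countermodels consist of disjoint copies of a static model, permuted by a rotation. The dynamics therefore makes no demand on the shape of any component.

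Here we fix a connected polyhedron $P$ and let the dynamics vary. Our only change to the language of [4] is to allow two homeomorphisms. Write $\mathrm{Log}_2(P)$ for the set of formulas valid on $P$ under all choices of the two maps and of the valuation.

Our main result, Theorem 5.8, concerns a closed connected PL manifold $M$ of dimension $n\ge2$ and an arbitrary connected polyhedron $Q$:

> If $\mathrm{Log}_2(Q)=\mathrm{Log}_2(M)$, then each of $Q$ and $M$ is PL homeomorphic to a finite cover of the other. If moreover $M$ has finite fundamental group or nonzero Euler characteristic, then $Q$ is PL homeomorphic to $M$.

Thus two closed simply connected smooth $4$-manifolds are diffeomorphic if and only if their triangulations validate the same propositional modal formulas. The theorem rests on a formula $\chi_M$ in the style of Jankov and Fine [12]. For $n\neq4$, the connected polyhedra of dimension at most $n$ on which $\chi_M$ is satisfiable are exactly the finite covers of $M$.

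The closest earlier results belong to the model theory of transformation groups. Kim, Koberda and de la Nuez González [15] proved that the first-order theory of $\mathrm{Homeo}(M)$ determines a compact connected manifold $M$ up to homeomorphism. Koberda and de la Nuez González [16] prove rigidity theorems of this kind for locally approximating subgroups, and covers appear in the classification of actions of $\mathrm{Homeo}_0(M)$ by Chen and Mann [8]. Our setting has a different signature and far less logical apparatus. A modal validity is just an identity about regions and two maps. It has no quantifier alternation, and it cannot even say that a region is connected. Nevertheless we do not assume that $Q$ is a manifold, and the conclusion concerns its PL structure.

The proof uses a doubling argument. A model of $\chi_M$ assigns to each small cube of $M$ a subpolyhedron of $Q$, and the dynamics makes this subpolyhedron homeomorphic to each of its two halves. Any finite invariant that is additive over the halves must then vanish. This shows that the components of these subpolyhedra are contractible. The same argument applies to their singular sets, which no formula names but which the dynamics must preserve, and shows that those sets are empty. So $Q$ is assembled from contractible manifolds in the pattern of a cover of $M$.

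Section 2 introduces the language and its semantics. Section 3 supplies the PL topology, including the construction of the two maps. Section 4 defines $\chi_M$ and shows that it is satisfiable on covers. Section 5 proves the converse and the main theorem. Section 6 establishes the limits of these results, and Section 7 lists open questions.

## 2 Language and Polyhedral Semantics

Polyhedra are compact, and subpolyhedra are closed and may be empty. Manifolds, balls, embeddings and homeomorphisms are PL unless stated otherwise, and $\cong$ means PL homeomorphic. A *cover* is a connected finite-sheeted covering space. Homology has integer coefficients.

The relative interior of a simplex $\rho$ is written $\rho^\circ$. A *polyhedral set* in $P$ is a union of open simplices of some triangulation of $P$. Finitely many polyhedral sets can be triangulated simultaneously, and a nonempty polyhedral set $A$ satisfies

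$$\dim(\overline A\setminus A)<\dim A. \tag{1}$$

**Definition 2.1 (The language).** For $r\ge1$, the language $\mathcal L_r$ is given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid\gamma(\varphi,\varphi)\mid\bigcirc_i\varphi\mid\bigcirc_i^{-1}\varphi\qquad(1\le i\le r),$$

where $p$ ranges over a countably infinite set of variables. We put $\Diamond=\neg\Box\neg$. The language of [4] is $\mathcal L_1$.

**Definition 2.2 (Models).** An *h-dynamic polyhedral model* is a tuple $(P,f_1,\dots,f_r,V)$, where $P$ is a nonempty polyhedron, the $f_i$ are homeomorphisms of $P$, and $V$ assigns polyhedral sets to the variables. Truth sets are defined by the Boolean clauses together with

$$[\![p]\!]=V(p),\quad[\![\Box\varphi]\!]=\operatorname{int}[\![\varphi]\!],\quad[\![\bigcirc_i\varphi]\!]=f_i^{-1}[\![\varphi]\!],\quad[\![\bigcirc_i^{-1}\varphi]\!]=f_i[\![\varphi]\!].$$

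Further, $x\in[\![\gamma(\varphi,\psi)]\!]$ if and only if some path $\pi\colon[0,1]\to P$ has $\pi(0)=x$, $\pi((0,1))\subseteq[\![\varphi]\!]$ and $\pi(1)\in[\![\psi]\!]$.

All truth sets are polyhedral [4, Section 3]. A formula is *satisfiable on $P$* if it holds at some point of some model based on $P$. We let $\mathrm{Log}_r(P)$ be the set of $\varphi\in\mathcal L_r$ such that $\neg\varphi$ is not satisfiable on $P$.

Put $\forall\varphi=\neg\gamma(\top,\neg\varphi)$. On a connected polyhedron this says that $\varphi$ holds everywhere. A word $w$ in the free group on $r$ letters determines a homeomorphism $f_w$. It also determines a string $\bigcirc_w$ of temporal operators such that $[\![\bigcirc_w\varphi]\!]=f_w^{-1}[\![\varphi]\!]$ in every model.

The first lemma is a version of the fact, due to [6], that polyhedral logic detects dimension.

**Lemma 2.3.** *Connected polyhedra with the same logic have the same dimension.*

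*Proof.* Consider $p_0\wedge\forall\bigwedge_{i<m}(p_i\to\Diamond p_{i+1}\wedge\neg p_{i+1})$. If it is satisfiable on $P$, then $\dim P\ge m$ by (1). Conversely, a chain of open simplices of dimensions $0,\dots,m$ satisfies it. ∎

**Lemma 2.4.** *Let $\pi\colon\widetilde P\to P$ be a cover. If $\varphi$ is satisfied on $P$ with maps that lift to homeomorphisms of $\widetilde P$, then it is satisfied on $\widetilde P$ with the lifted maps. A homeomorphism homotopic to the identity lifts to a homeomorphism homotopic to the identity.*

*Proof.* Pull the valuation back along $\pi$. The operation $\pi^{-1}$ commutes with interior because $\pi$ is a local homeomorphism, with $\gamma$ because paths project and lift, and with the temporal operators by assumption. For the last claim, lift the homotopy. ∎

## 3 Manifolds and Their PL Homeomorphisms

We use the following classical results.

- **(F1) Disc theorem** [22, Theorem 3.34, applied repeatedly]. Let $N$ be a connected oriented $n$-manifold without boundary, possibly noncompact, with $n\ge2$. Every orientation-preserving embedding into $N$ of a finite union of disjoint $n$-balls of $N$ extends to a compactly supported homeomorphism of $N$.
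- **(F2) Homotopy spheres.** A compact contractible manifold of dimension at most $3$ is a ball [21]. A closed manifold homotopy equivalent to $S^k$ is a sphere if $k\neq4$ (see [20]), and bounds a compact contractible manifold if $k=4$ [14]. In dimension $4$, every PL manifold has a compatible smooth structure, unique up to diffeomorphism (see [20]).
- **(F3) The $s$-cobordism theorem** [22, Chapter 6]. If a compact cobordism between closed connected manifolds has dimension at least $6$, and the inclusions of both ends are simple homotopy equivalences, then it is a product.

**Definition 3.1 (Block decomposition).** Let $J$ be a finite complex of convex cells. A *block decomposition* of a polyhedron $Y$ over $J$ is a family of subpolyhedra $(Y_\alpha)_{\alpha\in J}$ with union $Y$ such that:

1. $Y_\alpha\cap Y_\beta=Y_{\alpha\cap\beta}$, where $Y_\varnothing=\varnothing$;
2. $Y_\alpha$ is a contractible manifold of dimension $\dim\alpha$, with boundary $\bigcup_{\beta<\alpha}Y_\beta$.

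Given such a decomposition, triangulate $Y$ with the blocks as subcomplexes. Send the barycentre of each simplex to the barycentre of the least cell whose block contains that simplex. This defines a PL map $Y\to|J|$ under which the preimage of $\alpha$ is $Y_\alpha$. Since the blocks are contractible, induction on cells shows that it is a homotopy equivalence over every subcomplex.

In the terminology of [7], this map is a mock bundle of fibre dimension $0$. We need the following consequence of the collar theorem.

- **(F4)** [7, Chapter II, Lemma 1.2]. If $Y$ has a block decomposition over $J$ and $|J|$ is an $m$-manifold, then $Y$ is an $m$-manifold whose boundary is the union of the blocks over $\partial|J|$.

The high-dimensional case of the next proposition is a classical argument associated with Cohen and Sullivan; compare [9].

**Proposition 3.2.** *Let $Y$ have a block decomposition over a triangulation $J$ of a closed connected $n$-manifold.*

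1. *If $n\ne4$, then $Y\cong|J|$.*
2. *If $n=4$, then each $4$-dimensional block has boundary $S^3$, and $Y$ is a connected sum of $|J|$ with the homotopy spheres obtained by capping these blocks with balls.*

*Proof.* By (F2), blocks of dimension at most $3$ are balls. Extending by cones, we obtain a block-preserving homeomorphism over the $3$-skeleton. This settles $n\le3$. For $n=4$ it shows that $Y$ arises from $|J|$ by replacing each $4$-simplex with a homotopy ball, which gives the second claim.

Let $n\ge5$. We construct a polyhedron $W$ with a block decomposition over the cell complex $J\times[0,1]$. The block over $\alpha\times\{0\}$ is $Y_\alpha$, and the block over $\alpha\times\{1\}$ is $\alpha$. Suppose that blocks $W_\beta$ over $\beta\times[0,1]$ have been chosen for all $\beta<\alpha$. Then

$$Z_\alpha=Y_\alpha\cup\alpha\cup\bigcup_{\beta<\alpha}W_\beta$$

has a block decomposition over the sphere $\partial(\alpha\times[0,1])$. It is a closed manifold by (F4), and it is homotopy equivalent to that sphere. By (F2) it bounds a compact contractible manifold $W_\alpha$, which we attach along $Z_\alpha$.

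By (F4), the resulting $W$ is a cobordism between $Y$ and $|J|$. It is obtained from $Y$ by attaching the $W_\alpha$ in order of dimension, each along $Y_\alpha\cup\bigcup_{\beta<\alpha}W_\beta$. This subpolyhedron is contractible, because it lies over a ball. Inclusions between contractible polyhedra are simple homotopy equivalences, so by the sum theorem for Whitehead torsion [10] the inclusion $Y\subseteq W$ is one too. The same argument applies to $|J|\subseteq W$. Now use (F3). ∎

Our formula will need many local homeomorphisms. The next lemma obtains all of them from two maps, in the spirit of the classical embeddings of countable groups into two-generator groups.

**Lemma 3.3.** *Let $M$ be a closed connected $n$-manifold with $n\ge2$, equipped with a metric. There is $\varepsilon>0$ with the following property. Given finitely many $n$-balls $C_i\subseteq M$ of diameter less than $\varepsilon$, and orientation-preserving homeomorphisms $\varphi_i\colon C_i\to C_i$, there are homeomorphisms $a,b$ of $M$, homotopic to the identity, such that every $\varphi_i$ is the restriction of a word in $a,b$.*

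The balls may overlap or coincide.

*Proof.* Let $h$ be a real function that is affine on the simplices of a complex. In every simplex on which $h$ is not constant, move the barycentre to an interior point where $h$ is larger. Extend affinely over the barycentric subdivision. The resulting homeomorphism preserves each simplex and its orientation. It strictly increases $h$, except on the simplices where $h$ is constant, which it fixes pointwise. Forward orbits therefore accumulate only on those simplices.

Apply this first to a triangulation of $M$, with $h$ injective on the vertices. We obtain a homeomorphism $b_0$, homotopic to the identity, whose forward orbits accumulate only at vertices. Fix an $n$-simplex $\theta$, a point $s\in\theta^\circ$, and a ball $\Delta$ whose interior contains $\theta$ and all the vertices. Put $\Omega=\operatorname{int}\Delta\setminus\{s\}$.

Next apply the construction to $\Delta$, triangulated as a cone with apex $s$, with $h(s)=1$ and $h=0$ on $\partial\Delta$. We obtain a homeomorphism $a_0$, supported in $\Delta$ and fixing $s$, whose iterates converge to $s$ uniformly on compact subsets of $\Omega$.

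Choose a ball $U$ around $b_0(s)$ such that $b_0^{-1}U$, $U$ and $b_0U$ are disjoint subsets of $\theta^\circ$. Choose a ball $U_0\subseteq\Omega$ disjoint from $a_0^{-1}U_0$, and an orientation-preserving homeomorphism $t\colon U_0\to U$. Define $t$ on $a_0^{-1}U_0$ to be $b_0ta_0$. By (F1), $t$ extends to a homeomorphism with compact support in $\Omega$. Then $a=ta_0t^{-1}$ has the properties just listed for $a_0$, and

$$ab_0=\mathrm{id}\quad\text{on }U. \tag{2}$$

For $x\in M$, let $j\geq0$ be least with $b_0^j(x)\in\Omega$. It exists because $\Omega$ contains the vertices. Since $U$ is a closed set contained in $\Omega$, the point $x$ has an open neighbourhood $O_x$ such that $b_0^j(O_x)\subseteq\Omega$ and $b_0^l(O_x)\cap U=\varnothing$ for $0\le l<j$. Let $\varepsilon$ be a Lebesgue number of the family $(O_x)$.

Now let the $C_i$ and $\varphi_i$ be given. Each $C_i$ lies in some $O_x$; let $j_i$ be the corresponding exponent. As $k\to\infty$, the compact sets $a^kb_0^{j_i}(C_i)$ converge to $s$ without containing it. We can therefore choose exponents $k_i$ for which these sets are pairwise disjoint and lie in $b_0^{-1}(\operatorname{int}U)$. The maps

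$$\psi_i=b_0a^{k_i}b_0^{j_i}|_{C_i}$$

have disjoint images in $\operatorname{int}U$. By (F1), some homeomorphism $m$ supported in $\operatorname{int}U$ agrees with $\psi_i\varphi_i\psi_i^{-1}$ on $\psi_i(C_i)$ for every $i$.

Put $b=b_0m$ and $u_i=ba^{k_i}b^{j_i}$. In the evaluation of $\psi_i$, the map $b_0$ is applied only to sets disjoint from $U$. Hence $u_i|_{C_i}=\psi_i$. By (2), $ab=m$ on $U$. Thus $u_i^{-1}ab\,u_i$ restricts to $\varphi_i$ on $C_i$. Finally, $a$ and $m$ are supported in balls, so $a$ and $b$ are homotopic to the identity. ∎

## 4 The Characteristic Formulas

Fix a closed connected $n$-manifold $M$ with $n\ge2$. We first describe the configuration that $\chi_M$ will record.

Let $C=[-2,2]^n$. A *box* is a product of $n$ factors, each of which is one of

$$[-1,1],\quad[-1,0],\quad[0,1],\quad\{-1\},\quad\{0\},\quad\{1\}.$$

Put $B_k=[-1,1]^k\times\{0\}^{n-k}$ and $E_k=[-2,2]^k\times\{0\}^{n-k}$. For $k\ge1$, put $E_k^\pm=\{x\in E_k:\pm x_k\ge0\}$.

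Choose an increasing homeomorphism $\mu_-$ of $[-2,2]$ with $\mu_-(-1)=-1$, $\mu_-(1)=\frac12$ and $\mu_-(\frac12)=0$. Put $\mu_+(t)=-\mu_-(-t)$, and let $\mu_{i,\pm}\colon C\to C$ apply $\mu_\pm$ to the $i$th coordinate. The squares

$$\lambda_{i,\pm}=\mu_{i,\pm}^2$$

are the *halving maps* in direction $i$. In that coordinate, $\lambda_{i,-}$ takes $[-1,1]$ onto $[-1,0]$, and $\lambda_{i,+}$ takes it onto $[0,1]$. The fact that they are squares will matter only in dimension $4$.

A *chart* is an embedding $e\colon C\to M$. Take $\varepsilon$ from Lemma 3.3, and a triangulation $K$ of $M$ of mesh less than $\varepsilon$.

**Lemma 4.1.** *There is a finite set $\mathcal E$ of charts, with images of diameter less than $\varepsilon$, such that the following hold for each $k$-simplex $\sigma\in K$ with $k\geq1$.*

1. *For every face $\tau$ of $\sigma$, some $e\in\mathcal E$ maps $B_k$ onto $\sigma$ and a face of $B_k$ onto $\tau$.*
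2. *Every point of $\sigma$ lies in $e((-1,1)^n)$ for some $e\in\mathcal E$ such that $(e^{-1}\sigma,e^{-1}\partial\sigma)$ is $(E_k,\varnothing)$ or $(E_k^+,E_{k-1})$.*

*Proof.* Add an outer collar to an $n$-simplex containing $\sigma$. This identifies a neighbourhood of $\sigma$ with an open subset of $\mathbb R^n$ in which $\sigma$ is a linear simplex in $\mathbb R^k$.

The pair $(\sigma,\tau)$ is homeomorphic to a cube with one of its faces. Extend such a homeomorphism to $\mathbb R^k$, multiply by $\mathbb R^{n-k}$, and squeeze $C$ into a small neighbourhood of $B_k$. This gives the first kind of chart. The second kind exists near each point of $\sigma$, because $\sigma$ is locally the whole of $\mathbb R^k$ or, up to homeomorphism, a half-space in it. Finitely many suffice by compactness. ∎

Apply Lemma 3.3 to all the maps $e\mu_{i,\pm}e^{-1}$ with $e\in\mathcal E$, and let $f_1=a$ and $f_2=b$. Choose a word representing each of these maps, and let $\mathcal W$ be the set of squares of the chosen words. Every halving map $e\lambda_{i,\pm}e^{-1}$ is then the restriction of $f_w$ for a designated $w\in\mathcal W$.

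Finally, choose a subdivision $L$ of $K$ in which the images of all boxes and all sets $E_k,E_k^\pm$, under all charts in $\mathcal E$, are subcomplexes. We identify subcomplexes with their underlying sets. Introduce a variable $q_\rho$ for each $\rho\in L$. For a subcomplex $A$ of $L$, put $p_A=\bigvee_{\rho\subseteq A}q_\rho$.

**Definition 4.2 (The characteristic formula).** The formula $\chi_M\in\mathcal L_2$ is $\forall\delta$, where $\delta$ is the conjunction of the following finitely many formulas:

- **(C1)** $p_M$, and $\neg(q_\rho\wedge q_{\rho'})$ for $\rho\ne\rho'$;
- **(C2)** $\Diamond q_\rho\leftrightarrow p_\rho$, for $\rho\in L$;
- **(C3)** $p_A\to\gamma(p_A,q_v)$, for each connected subcomplex $A$ and vertex $v\in A$;
- **(C4)** $p_A\leftrightarrow\bigcirc_w\,p_{f_w(A)}$, whenever $w\in\mathcal W$ and both $A$ and $f_w(A)$ are subcomplexes.

**Lemma 4.3.** *The formula $\chi_M$ is satisfiable on every cover of $M$, with maps homotopic to the identity.*

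*Proof.* It holds in $(M,a,b,V)$ with $V(q_\rho)=\rho^\circ$. Apply Lemma 2.4. ∎

## 5 Rigidity of h-Dynamic Polyhedral Models

Until the end of Lemma 5.6, let $(Q,g_1,g_2,V)$ be a model in which $\chi_M$ is satisfied, with $Q$ connected and $\dim Q\le n$. For a subcomplex $A$ of $L$, write $Q_A=[\![p_A]\!]$. The formula gives the following properties.

- **(P1)** The map $A\mapsto Q_A$ preserves unions and intersections, with $Q_\varnothing=\varnothing$ and $Q_M=Q$. Each $Q_A$ is a subpolyhedron, and $Q_\rho$ is the closure of $[\![q_\rho]\!]$.
- **(P2)** $\dim Q_A\le\dim A$.
- **(P3)** If $A$ is connected and $v\in A$ is a vertex, then every component of $Q_A$ meets $Q_v$.
- **(P4)** $g_w(Q_A)=Q_{f_w(A)}$ for all $w$ and $A$ as in (C4).
- **(P5)** If $\rho^\circ\subseteq\operatorname{int}A$, then $Q_A$ is a neighbourhood of every point of $[\![q_\rho]\!]$.

Here (P1), (P3) and (P4) are immediate. For (P2), each $k$-simplex $\rho$ of $L$ begins a chain $\rho=\rho_k<\dots<\rho_n$. By (C1) and (C2),

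$$[\![q_{\rho_j}]\!]\subseteq\overline{[\![q_{\rho_{j+1}}]\!]}\setminus[\![q_{\rho_{j+1}}]\!],$$

so (1) and $\dim Q\le n$ give $\dim[\![q_\rho]\!]\le k$. For (P5), the closure $A'$ of $M\setminus A$ is a subcomplex not containing $\rho$. The open set $Q\setminus Q_{A'}$ therefore lies between $[\![q_\rho]\!]$ and $Q_A$.

For the next three lemmas, fix a chart in $\mathcal E$ and identify $C$ with its image. Call a subpolyhedron $X\subseteq Q$ *$k$-invariant* if $g_w(X)=X$ for the designated words of this chart's halving maps in directions $1,\dots,k$. Put $X_A=X\cap Q_A$. By (P4), such a halving map $\lambda$ induces homeomorphisms $X_B\to X_{\lambda(B)}$, compatible with inclusions, whenever $B$ and $\lambda(B)$ are boxes. We do not require $X$ to be the truth set of a formula.

**Lemma 5.1.** *Let $X$ be $k$-invariant, let $B\subseteq B_k$ be a box, and let $F$ be a face of $B$. Then $H_*(X_B,X_F)=0$.*

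*Proof.* It suffices to treat faces of codimension one. We use induction on $\dim B$.

Suppose that $B$ is a segment with endpoints $u,v$. Its direction is at most $k$, so after undoing a halving map we may assume that its nontrivial factor is $[-1,1]$. Let $B^-$ and $B^+$ be its halves and $z$ its midpoint. By (P2), $X_B$ is a graph and $X_z$ is a finite set, say with $d$ points. The halving maps show that

$$X_{B^-}\cong X_B\cong X_{B^+},\qquad|X_u|=|X_v|=d.$$

Since $X_{B^-}\cap X_{B^+}=X_z$, the Mayer–Vietoris sequence embeds $H_1(X_B)\oplus H_1(X_B)$ into $H_1(X_B)$. So $X_B$ is a forest. Its Euler characteristic $c$ satisfies $c=2c-d$, so it has exactly $d$ components.

Take first $X=Q$. By (P3), every component meets both $Q_u$ and $Q_v$. By the count, it contains exactly one point of each. For general $X$, a component of $X_B$ lies in a component of $Q_B$, so it contains at most one point of each of $X_u$ and $X_v$. By the count for $X$, it contains exactly one. This proves the case $\dim B=1$.

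Now let $\dim B\ge2$. Choose a direction $i$ in which $F$ is nondegenerate. Again we may assume that the $i$th factor of $B$, and hence of $F$, is $[-1,1]$. The hyperplane $x_i=0$ cuts $(B,F)$ into halves $(B^\pm,F^\pm)$ that meet in a pair $(D,D\cap F)$. By induction, $H_*(X_D,X_{D\cap F})=0$. The relative Mayer–Vietoris sequence and the halving maps give

$$H_*(X_B,X_F)\cong H_*(X_{B^-},X_{F^-})\oplus H_*(X_{B^+},X_{F^+})\cong H_*(X_B,X_F)^{\oplus2}.$$

A finitely generated abelian group isomorphic to its own square is zero. ∎

In particular, the inclusion $Q_F\subseteq Q_B$ induces a bijection on components.

**Lemma 5.2.** *For every box $B$, the components of $Q_B$ are contractible.*

*Proof.* We use induction on $\dim B$. If $B$ is a point, then $Q_B$ is finite. Otherwise we may assume that $B$ has a factor $[-1,1]$, and cut it into halves $B^\pm$ meeting in $D$. By Lemma 5.1, each component of $Q_B$ is the union of one component of $Q_{B^-}$ and one of $Q_{B^+}$, meeting in one component of $Q_D$. The latter is contractible by induction.

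Let $r(B)$ be the sum, over the components of $Q_B$, of the least number of generators of the fundamental group. The theorems of van Kampen and Grushko give

$$r(B)=r(B^-)+r(B^+)=2r(B).$$

So the components are simply connected. They are acyclic by Lemma 5.1, applied to a vertex of $B$. Hence they are contractible. ∎

**Lemma 5.3.** *If $X$ is $k$-invariant and $\dim X_{B_k}<k$, then $X_{B_k}=\varnothing$.*

*Proof.* We show that each $j$-dimensional box $B\subseteq B_k$ has a vertex $v$ with

$$H_j(X_B,X_{\partial B})\cong H_0(X_v). \tag{3}$$

This is trivial for $j=0$. For $j>0$, reorder the coordinates to write $B=B'\times I$ with $I=[s,t]$ and $s<t$. For every union $Z$ of faces of $B'$,

$$H_*(X_{Z\times I},X_{Z\times\{s\}})=0.$$

For a single face this is Lemma 5.1. The general case follows by Mayer–Vietoris and induction on the number of faces contained in $Z$.

Put $T=(B'\times\{s\})\cup(\partial B'\times I)$. The case $Z=\partial B'$ and excision give $H_*(X_T,X_{B'\times\{s\}})=0$. Together with the case $Z=B'$, this gives $H_*(X_B,X_T)=0$. The exact sequence of a triple and excision now yield

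$$H_j(X_B,X_{\partial B})\cong H_{j-1}(X_{\partial B},X_T)\cong H_{j-1}(X_{B'\times\{t\}},X_{\partial B'\times\{t\}}),$$

and (3) follows by induction.

If $\dim X_{B_k}<k$, the left side of (3) vanishes for $B=B_k$. Thus $X_v$ is empty, and by Lemma 5.1 so is $X_{B_k}$. ∎

We can now remove the singularities.

**Lemma 5.4.** *For every $k$-simplex $\sigma\in K$, the polyhedron $Q_\sigma$ is a $k$-manifold with boundary $Q_{\partial\sigma}$.*

*Proof.* For $k=0$ this is (P2), so let $k\geq1$. Triangulate $Q$ so that all the $Q_A$ are subcomplexes. Local PL types are then constant along open simplices. We prove two claims, valid in each chart.

*Claim 1. At every point of $Q_{B_k}$, the polyhedron $Q_{E_k}$ is locally homeomorphic to $\mathbb R^k$.*

Let $X$ be the set of points of $Q_{E_k}$ where this fails. It is closed and is a union of open simplices. Since $\dim Q_{E_k}\le k$, it contains no open $k$-simplex, so $\dim X<k$. The halving maps in directions at most $k$ preserve $E_k$. By (P4), the corresponding maps $g_w$ preserve $Q_{E_k}$, and hence $X$. Lemma 5.3 gives $X_{B_k}=\varnothing$.

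*Claim 2. At every point of $Q_{B_{k-1}}$, the pair $(Q_{E_k^+},Q_{E_{k-1}})$ is locally homeomorphic to $(\mathbb R^{k-1}\times[0,\infty),\mathbb R^{k-1}\times\{0\})$.*

Let $X$ be the set of points of $Q_{E_{k-1}}$ where this fails. As before, $X$ is a subpolyhedron, and it is $(k-1)$-invariant. By Lemma 5.3 it suffices to show that $X$ misses every open $(k-1)$-simplex of $Q_{B_{k-1}}$.

Let $y$ lie in such a simplex. By Claim 1, exactly two $k$-simplices of $Q_{E_k}$ contain $y$. Each lies in just one of $Q_{E_k^+}$ and $Q_{E_k^-}$, since their intersection $Q_{E_{k-1}}$ has dimension less than $k$.

Let $\rho\in L$ be the simplex with $y\in[\![q_\rho]\!]$. Then $\rho\subseteq E_{k-1}$, so $\rho$ is a face of $k$-simplices $\rho^\pm\subseteq E_k^\pm$ of $L$. By (P1), $y$ lies in the closure of each of the sets

$$[\![q_{\rho^\pm}]\!]\subseteq Q_{E_k^\pm}\setminus Q_{E_{k-1}}.$$

Thus one of the two $k$-simplices at $y$ lies on each side, and $y\notin X$. This proves Claim 2.

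Now take $y\in Q_\sigma$, say $y\in[\![q_\rho]\!]$ with $\rho\subseteq\sigma$. Choose a chart as in Lemma 4.1(2) for a point of $\rho^\circ$. As $B_n$ and $\partial B_n$ are subcomplexes, $\rho^\circ\subseteq(-1,1)^n$. Hence $y\in Q_{B_k}$, and $Q_C$ is a neighbourhood of $y$ by (P5). Inside this neighbourhood, the pair $(Q_\sigma,Q_{\partial\sigma})$ is either $(Q_{E_k},\varnothing)$ or $(Q_{E_k^+},Q_{E_{k-1}})$.

If $y\in Q_{\partial\sigma}$, then we are in the second case and $y\in Q_{B_{k-1}}$, so Claim 2 applies. If $y\notin Q_{\partial\sigma}$, then $Q_\sigma$ agrees with $Q_{E_k}$ near $y$; in the second case this is because $y$ lies outside the closed set $Q_{E_k^-}$. So Claim 1 applies. ∎

**Lemma 5.5.** *The polyhedron $Q$ has a block decomposition over a triangulation of a cover $\widetilde M$ of $M$. Its blocks are the components of the sets $Q_\sigma$, $\sigma\in K$.*

*Proof.* By Lemmas 4.1(1), 5.1 and 5.2, the components of $Q_\sigma$ are contractible, and for each face $\tau\le\sigma$ the inclusion $Q_\tau\subseteq Q_\sigma$ induces a bijection on components.

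Define a simplicial complex $\widetilde K$ as follows. Its vertices are the points of the finite sets $Q_v$, for $v$ a vertex of $K$. Each component $Y$ of $Q_\sigma$ contains exactly one point of $Q_v$ for each vertex $v$ of $\sigma$, and we let these points span a simplex. The faces of this simplex correspond to the sets $Y\cap Q_\tau$ with $\tau\le\sigma$.

The natural simplicial map $\widetilde K\to K$ takes the simplices containing a given point of $Q_v$ bijectively to the simplices containing $v$, preserving dimension. It is therefore a finite covering map. By (P1) and Lemma 5.4, the components form a block decomposition of $Q$ over $\widetilde K$. Finally, $|\widetilde K|$ is homotopy equivalent to $Q$, so it is nonempty and connected. ∎

In dimension $4$ the blocks need not be balls, and we use the doubling argument once more. Write $-N$ for an oriented manifold $N$ with its orientation reversed. Call an oriented homotopy $4$-sphere $\Sigma$ *idempotent* if $\Sigma\#\Sigma\cong\Sigma$ as oriented manifolds. A connected sum of idempotents is idempotent.

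**Lemma 5.6.** *If $n=4$, then $Q\cong\widetilde M\#\Sigma$ for an idempotent homotopy sphere $\Sigma$.*

*Proof.* By Proposition 3.2, $Q$ is a manifold, namely a connected sum of $\widetilde M$ with the capped components of the sets $Q_\sigma$, where $\sigma$ ranges over the $4$-simplices of $K$. It suffices to show that each $\sigma$ contributes an idempotent.

Choose a chart in which $\sigma$ is the box $B=B_4$ and a facet $\tau$ of $\sigma$ is a facet of $B$. Cut $B$ into halves $B^\pm$ along the wall $D$ parallel to $\tau$. A halving map takes $\tau$ to $D$, so $Q_D\cong Q_\tau$ is a disjoint union of $3$-balls. By (P4), $Q_{B^\pm}$ is a manifold homeomorphic to $Q_B$, with boundary $Q_{\partial B^\pm}\supseteq Q_D$. Thus each component of $Q_B$ is a boundary connected sum of a component of $Q_{B^-}$ and a component of $Q_{B^+}$. Every component of either half is used exactly once.

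Suppose that $Q$ is orientable, and orient it. Let $S(B)$ be the connected sum of the capped components of $Q_B$ with their induced orientations, and define $S(B^\pm)$ likewise. Each word in $\mathcal W$ is a square, so the maps $g_w$ preserve the orientation of $Q$. Consequently

$$S(B)\cong S(B^-)\#S(B^+)\cong S(B)\#S(B).$$

Suppose instead that $Q$, and hence $\widetilde M$, is non-orientable. Let $\Sigma_1,\dots,\Sigma_d$ be the capped components of $Q_B$, oriented arbitrarily. There are permutations $\alpha,\beta$ such that $\Sigma_i\cong(\pm\Sigma_{\alpha(i)})\#(\pm\Sigma_{\beta(i)})$ for every $i$. It follows that

$$S=\#_{i=1}^d\big(\Sigma_i\#(-\Sigma_i)\big)$$

is idempotent. Through its two halves, $\sigma$ contributes each $\Sigma_i$ twice, with some orientations. A connected sum with a non-orientable manifold does not depend on the orientation of a summand, so we may take this contribution to be $S$. ∎

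**Theorem 5.7.** *Let $M$ be a closed connected PL manifold of dimension $n\ge2$, and let $Q$ be a connected polyhedron of dimension at most $n$.*

1. *If $n\ne4$, then $\chi_M$ is satisfiable on $Q$ if and only if $Q$ is PL homeomorphic to a finite cover of $M$.*
2. *If $n=4$, then $\chi_M$ is satisfiable on every finite cover of $M$. Conversely, if it is satisfiable on $Q$, then $Q\cong\widetilde M\#\Sigma$ for a finite cover $\widetilde M$ of $M$ and an idempotent homotopy sphere $\Sigma$.*

*Proof.* Combine Lemmas 4.3, 5.5 and 5.6 with Proposition 3.2. ∎

When two logics are compared, the exception in dimension $4$ disappears.

**Theorem 5.8.** *Let $M$ be a closed connected PL manifold of dimension $n\ge2$, and let $Q$ be a connected polyhedron with $\mathrm{Log}_2(Q)=\mathrm{Log}_2(M)$.*

1. *Each of $Q$ and $M$ is PL homeomorphic to a finite cover of the other.*
2. *If $M$ has nonzero Euler characteristic, or if $\pi_1(M)$ is not isomorphic to a proper subgroup of finite index in itself, then $Q\cong M$. In particular this holds when $\pi_1(M)$ is finite.*

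*Proof.* By Lemma 2.3, $\dim Q=n$. The formula $\chi_M$ is satisfiable on $M$, and hence on $Q$. By Theorem 5.7, $Q$ is a closed manifold. So $\chi_Q$ is defined, and it is satisfiable on $M$. For $n\ne4$, Theorem 5.7 now gives the first claim.

For $n=4$ we obtain

$$Q\cong\widetilde M\#\Sigma,\qquad M\cong\widetilde Q\#\Sigma',$$

with $\Sigma$ and $\Sigma'$ idempotent. The manifolds $M,\widetilde M,Q,\widetilde Q$ are then all orientable or all non-orientable. In the first case orient $M$, and give $\widetilde M$, $Q$ and $\widetilde Q$ the induced orientations in turn. The second homeomorphism may reverse orientation.

Let $I(N)$ be the set of idempotent homotopy spheres $S$ with $N\#S\cong N$, preserving orientation if $N$ is oriented. An idempotent belongs to $I(N)$ exactly when it is a connected summand of $N$. A simply connected summand of $N$ is also a summand of every cover of $N$. Hence

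$$I(M)\subseteq I(\widetilde M)\subseteq I(Q)\subseteq I(\widetilde Q)\subseteq\pm I(M).$$

An inclusion $I\subseteq-I$ implies $I=-I$, so all these sets are equal. Since $\Sigma\in I(Q)$, we get $\Sigma\in I(\widetilde M)$, and so $Q\cong\widetilde M$. Exchanging $M$ and $Q$ completes the first claim.

For the second, let the two covers have degrees $d$ and $d'$. Then $M$ covers itself with degree $dd'$. Either hypothesis forces $dd'=1$. ∎

**Corollary 5.9.** *Two closed simply connected smooth $4$-manifolds are diffeomorphic if and only if their smooth triangulations have the same logic $\mathrm{Log}_2$. In particular, there are topologically homeomorphic closed $4$-manifolds with different logics.*

*Proof.* Use Theorem 5.8 and (F2). For the last statement, take Donaldson's examples [11]. ∎

**Remark 5.10.** If validity is defined using only maps homotopic to the identity, Theorem 5.8(1) becomes an equivalence. The proof above uses only such maps to satisfy $\chi_M$ and $\chi_Q$, and Lemma 2.4 gives the converse.

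## 6 Limits of Expressive Power

We first show that covers cannot be removed from Theorem 5.8, however many maps are allowed.

**Proposition 6.1.** *There are closed connected manifolds $M_1,M_2$ with non-isomorphic fundamental groups such that $\mathrm{Log}_r(M_1)=\mathrm{Log}_r(M_2)$ for all $r$.*

*Proof.* Regard $S^9$ as the join of five $11$-gons, indexed by $j\in\mathbb Z/5$. Let $t$ rotate the $j$th polygon by $3^j$ steps; note that $3^5\equiv1\pmod{11}$. This defines a free action of $\mathbb Z/11$. A cyclic shift of the polygons conjugates $t$ to $t^3$. It therefore induces a homeomorphism $c$ of the quotient lens space, with $c^5=\mathrm{id}$, that acts on the fundamental group as multiplication by $3$.

Let $M_1$ and $M_2$ be the mapping tori of $c$ and $c^2$. Each fundamental group has torsion subgroup $\mathbb Z/11$, with quotient $\mathbb Z$. The two generators of the quotient act by $3$ and $4$ for $M_1$, and by $9$ and $5$ for $M_2$. So the groups are not isomorphic.

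However, $M_2$ is a double cover of $M_1$, and $M_1$ is a triple cover of $M_2$ because $c^6=c$. The corresponding subgroups are the preimages of $2\mathbb Z$ and $3\mathbb Z$, so they are characteristic. Hence every homeomorphism lifts, and Lemma 2.4 applies in both directions. ∎

Next, the second map is necessary in Theorem 5.7.

**Proposition 6.2.** *Let $M$ be a closed connected $n$-manifold with $n\ge2$. If $\varphi\in\mathcal L_1$ is satisfiable on $M$, then for some $k\ge1$ it is satisfiable on the connected sum of $M$ with $k$ copies of $S^1\times S^{n-1}$. In particular, no formula of $\mathcal L_1$ can replace $\chi_{S^n}$ in Theorem 5.7.*

*Proof.* Let $(M,f,V)$ satisfy $\varphi$. Triangulate $M$ so that $Z$ and $f(Z)$ are unions of open simplices whenever $Z$ is the truth set of a subformula. The image of each open $n$-simplex meets some open $n$-simplex. So there are distinct $n$-simplices $\sigma_i$, $i\in\mathbb Z/k$, and $n$-balls $U_i\subseteq\sigma_i^\circ$, such that $f(U_i)\subseteq\sigma_{i+1}^\circ$.

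By (F1), some homeomorphism $m$ supported in $\bigcup_i\sigma_i^\circ$ preserves each simplex and takes $f(U_i)$ onto $U_{i+1}$. Replacing $f$ by $mf$ changes none of the truth sets of subformulas. We may thus assume that $f(U_i)=U_{i+1}$.

Replace each $U_i$ by a copy of $S^1\times S^{n-1}$ with an open ball removed. Every homeomorphism of the boundary sphere extends over this punctured manifold, by (F1) and because $S^1\times S^{n-1}$ has an orientation-reversing homeomorphism. So the restriction of $f$ to $M\setminus\bigcup_i\operatorname{int}U_i$ extends to a homeomorphism $g$ of the new manifold.

For a union $Z$ of open simplices, let $Z'$ be the set obtained by the same replacement. Each $\sigma_i^\circ$ becomes a path-connected set that is unchanged near its frontier. Hence $Z\mapsto Z'$ commutes with the Boolean operations, with interior and with $\gamma$. Also $g(Z')=f(Z)'$ whenever both $Z$ and $f(Z)$ are unions of open simplices. Give each variable $p$ of $\varphi$ the value $V(p)'$. By induction, every subformula $\psi$ has truth set $[\![\psi]\!]'$, so $\varphi$ is satisfied. ∎

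## 7 Conclusions and Further Work

The basic polyhedral language gives all closed manifolds of a given dimension the same logic. With reachability and two invertible maps, the logic determines every closed connected manifold of dimension at least two, among connected polyhedra, up to mutual finite covering. For simply connected manifolds it determines the PL type exactly.

Proposition 6.2 rules out a single characteristic formula for a sphere in the one-map language of [4]. It does not settle what the whole one-map logic determines, since the number of added handles depends on the formula.

**Question 1.** If two closed simply connected PL manifolds have the same logic $\mathrm{Log}_1$, must they be PL homeomorphic?

Our argument halves every simplex by ambient homeomorphisms. This is impossible for a simplex that runs from the interior of a manifold to its boundary, or to a singular point of a general polyhedron.

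**Question 2.** Does Theorem 5.8 extend to manifolds with boundary? Does it extend to all connected polyhedra, if covers may branch along the singular set?
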